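\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\hatM}{\widehat{\M}}
\newcommand{\ds}{d_\sigma}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\renewcommand{\O}{\operatorname{O}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of the stability of generalized phase retrieval over compact groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

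\begin{abstract}
In generalized phase retrieval over a compact group, one observes the Gram matrices of an unknown tuple of matrices. Amir, Bendory, Dym and Edidin proved that recovery is bi-Lipschitz on a compact or homogeneous prior covered by finitely many affine spaces, provided that it is unique up to sign on a certain enlargement of these spaces. We give a short, self-contained proof of their theorem under the same hypotheses. The difference of two Gram matrices is a bilinear function of the midpoint and the difference of the two signals, and an affine space contains its midpoints. The theorem therefore reduces to the fact that a positive continuous function on a compact set has a positive minimum. The same function gives their theorem on manifolds. With a dimension count, it also shows that every generic semi-algebraic prior is stable in the range of dimensions known for uniqueness. This doubles the admissible dimension for sparse, ReLU and manifold priors.
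\end{abstract}

\section{Introduction}

\textbf{Phase retrieval and second moments.}
The power spectrum of a discrete signal carries the same information as the second moment of its random cyclic shifts. In multi-reference alignment, the shifts are replaced by the elements of a compact group acting on a real vector space $V$. Sorting the coordinates of a signal by irreducible representations turns it into a tuple
\begin{equation}\label{eq:signal}
X=(X_1,\ldots,X_L)\in V=\prod_{\ell=1}^L\R^{N_\ell\times R_\ell},
\end{equation}
where $N_\ell$ and $R_\ell$ are the dimension and the multiplicity of the $\ell$-th representation. The second moment supplies the Gram matrices $X_\ell^TX_\ell$~\cite{BE24}. Reconstructing $X$ from them is the \emph{generalized phase retrieval problem}~\cite{BE25}, whose leading application is cryo-electron microscopy (cryo-EM).

\textbf{Uniqueness and stability.}
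The Gram matrices do not see the action of $H=\prod_\ell\O(N_\ell)$, so the signal has to be confined to a prior $\M\subset V$. Let $K$ be the codimension of a largest $H$-orbit. On a generic semi-algebraic prior of dimension $M$ with $2M<K$, the signal is determined up to sign~\cite{BDES}. Amir, Bendory, Dym and Edidin~\cite{ABDE} found a sufficient condition for this recovery to be bi-Lipschitz, together with a version for manifolds. They deduced stability for generic linear priors when $2M<K$, and for generic sparse, ReLU and manifold priors when $4M<K$.

\textbf{A proof by midpoints.}
The proof in~\cite{ABDE} is by contradiction. It passes to the distance between $H$-orbits by a theorem of Derksen~\cite{Derksen}, compares that distance locally with the distance between Gram matrices, localizes a pair of violating sequences at a nonzero point, linearizes there, and estimates the remainder. We avoid these steps by working at the \emph{midpoint} of two signals, where the linearization of a quadratic map is exact. This settles the case of one affine space. Two pieces of a compact prior either have no Gram matrix in common, and then compactness suffices, or they fit into one affine space after a change of sign. The whole proof is in Section~\ref{sec:mainproof} and uses only linear algebra and the extreme value theorem.

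\begin{theorem}[Main results, informal]
The second moment is bi-Lipschitz on the piecewise affine priors and on the manifolds that satisfy the hypotheses of~\cite{ABDE}. It is also bi-Lipschitz on a generic linear or affine image of any semi-algebraic set of dimension $M$ with $2M<K$.
\end{theorem}

\paragraph{Related literature.}
Our tools are well known. Eldar and Mendelson~\cite{EM} measure stability by the product $\norm{x+y}\norm{x-y}$, and Walk and Jung~\cite{WJ} and Wang and Xu~\cite{WX} study quadratic measurements through the associated bilinear map. On a single linear space, uniqueness is known to imply a bound by this product; see~\cite{Balan,Zhuang,NPSY}. Gao, Sun, Wang and Xu~\cite{GSWX} use midpoints to characterize uniqueness for scalar measurements on a single affine space, and they prove stability on its compact subsets. The lower bound in Lemma~\ref{lem:root} is a matrix version of an argument for scalar square roots given by Needell, Plan, Szczepanski and Y{\i}lmaz~\cite[Proposition~2.4]{NPSY}. The upper bound is the inequality of Araki and Yamagami~\cite{AY} (see also~\cite{Kittaneh}), for which we include a standard proof. Identity~\eqref{eq:polar} and the observation in Lemma~\ref{lem:affine}(a) also occur in~\cite{ABDE}. What we add is the reduction of the full theorem to these elementary facts.

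For generic priors, we apply the fiber count of~\cite{BDES} to a compact set of pairs of directions, rather than to pairs of signals. Closing up the set of secant directions is a familiar device for linear projections, in the tradition of Whitney's embedding theorem; see~\cite{BFJ} for semi-algebraic sets. To our knowledge, the resulting Theorem~\ref{thm:generic} is new.

\paragraph{Organization of the paper.}
Section~\ref{sec:background} fixes terminology. The theorems and their consequences are stated in Section~\ref{sec:results}, and the theorems are proved in Section~\ref{sec:proofs}. Section~\ref{sec:cryo} specializes to cryo-EM, and Section~\ref{sec:outlook} raises two questions.

\section{Transversality and semi-algebraic priors}\label{sec:background}

We regard a tuple~\eqref{eq:signal} as a block diagonal matrix, write $N=\dim V$, and use the Frobenius norm throughout.

\subsection{Transversality}

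Recall from linear algebra that $X,Y\in V$ lie in the same $H$-orbit exactly when $X^TX=Y^TY$.

\begin{definition}[Transversality]
A set $S\subset V$ is \emph{transverse} (to the orbits of $H$) if any $X,Y\in S$ with $X^TX=Y^TY$ satisfy $X=\pm Y$.
\end{definition}

We do not require that $S=-S$. Every subset of a transverse set is transverse.

\subsection{Semi-algebraic sets}\label{sec:sa}

This subsection is needed only for generic priors. The \emph{effective dimension} of $V$ is
\[
K=N-\max_{X\in V}\dim HX.
\]
A set is \emph{semi-algebraic} if it is described by a finite Boolean combination of polynomial inequalities, and a map is semi-algebraic if its graph is. We use the following standard facts~\cite[Sections~2.2, 2.8 and~9.3]{BCR}. A set defined from semi-algebraic sets by a first-order formula is semi-algebraic. Dimension adds under products, is unchanged by taking closures, and does not increase under semi-algebraic maps. Finally, for a semi-algebraic map $f\colon S\to T$,
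\begin{equation}\label{eq:fiber}
\dim S\leq\dim T+\max_{t\in T}\dim f^{-1}(t).
\end{equation}
A property holds for a \emph{generic} element of $\GL(V)$, $\Aff(V)$ or $\O(V)$ if the exceptions lie in a semi-algebraic set of smaller dimension than the group.

\section{Main results}\label{sec:results}

\subsection{Problem formulation}

Write $|X|=\sqrt{X^TX}$ for the positive semidefinite square root, and let
\[
\ds(X,Y)=\min\{\norm{X+Y},\norm{X-Y}\}.
\]

\begin{definition}[bi-Lipschitz~\cite{ABDE}]
The second moment is \emph{bi-Lipschitz} on $\M\subset V$ if there are constants $C_1,C_2>0$ such that
\[
C_1\ds(X,Y)\leq\norm{\,|X|-|Y|\,}\leq C_2\ds(X,Y)\qquad\text{for all }X,Y\in\M.
\]
\end{definition}

A set is \emph{homogeneous} if it is closed under multiplication by all real scalars.

\subsection{Main result}

The following is the main theorem of~\cite[Section~3.3]{ABDE}.

\begin{theorem}\label{thm:main}
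Let $\M\subset V$ be compact or homogeneous, and suppose that $\M\subset\A_1\cup\dots\cup\A_n$ for affine spaces $\A_i$ with direction spaces $\V_i=\A_i-\A_i$. If
\[
\hatM=\bigcup_{i,j=1}^n(\A_i+\V_j)
\]
is transverse, then the second moment is bi-Lipschitz on $\M$.
\end{theorem}

In particular, uniqueness up to sign and stability are equivalent on a linear subspace, since then we may take $\hatM=\M$.

\subsection{The manifold case}

In the terminology of~\cite[Section~3.5]{ABDE}, where the next theorem appears, a \emph{homogeneous manifold} is a closed homogeneous set that is a smooth submanifold away from the origin. A compact submanifold $\M$ is \emph{well-situated} if it avoids the origin and is either equal to $-\M$ or disjoint from it.

\begin{theorem}[Manifold]\label{thm:manifold}
Let $\M$ be a homogeneous manifold or a well-situated compact manifold. Suppose that $\M$ is transverse, and that so is its affine tangent space at every nonzero point. Then the second moment is bi-Lipschitz on $\M$.
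\end{theorem}

\subsection{Generic priors and implications}

In~\cite{ABDE}, generic priors are handled by applying the transversality theorem of~\cite{BDES} to $\hatM$ or to the union of the tangent spaces. These sets can have dimension $2M$, which leads to the condition $4M<K$. Our proof permits a direct count, in which the prior need not be compact, homogeneous, smooth or piecewise affine.

\begin{theorem}[Generic priors]\label{thm:generic}
Let $\M\subset V$ be semi-algebraic of dimension at most $M$. If $2M<K$, then the second moment is bi-Lipschitz on $A\M$ for generic $A\in\GL(V)$ and for generic $A\in\Aff(V)$. If $2M+1<K$, the same holds for generic $A\in\O(V)$.
\end{theorem}

\begin{corollary}\label{cor:priors}
If $2M<K$, then the second moment is bi-Lipschitz on:
\begin{enumerate}
\item[(i)] a generic linear subspace of dimension $M$;
\item[(ii)] the $M$-sparse vectors in a generic basis (or in a generic orthonormal basis, if $2M+1<K$);
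\item[(iii)] the image of $[0,1]^M$, or of $\R^M$, under a ReLU network whose last layer is a generic affine map $V\to V$ and whose other layers are arbitrary;
\item[(iv)] a generic linear image of a semi-algebraic manifold of dimension $M$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:generic} to a fixed subspace, to the union of the $M$-dimensional coordinate subspaces, to the set of inputs reaching the last layer, and to the manifold, respectively. Each is semi-algebraic of dimension at most $M$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:manifold} and~\ref{thm:generic}}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

For matrices of equal size, put $B(U,W)=\frac12(U^TW+W^TU)$. This map is symmetric and bilinear, it satisfies $\norm{B(U,W)}\leq\norm U\norm W$, and
\begin{equation}\label{eq:polar}
X^TX-Y^TY=B(X+Y,X-Y).
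\end{equation}
We say that the \emph{product bound} holds on a set if, for some $c>0$ and all $X,Y$ in the set,
\begin{equation}\label{eq:product}
\norm{X^TX-Y^TY}\geq c\norm{X+Y}\norm{X-Y}.
\end{equation}
This inequality is unchanged when $Y$ is replaced by $-Y$, and it is trivial when $X=\pm Y$. For all other pairs it says that $\rho(X+Y,X-Y)\geq c$, where
\[
\rho(U,W)=\frac{\norm{B(U,W)}}{\norm U\norm W}\qquad(U,W\neq0).
\]
The function $\rho$ is continuous and is invariant under rescaling either argument. By the first lemma, the product bound is all that we need to prove.

\begin{lemma}\label{lem:root}
If $X,Y\in V$ satisfy~\eqref{eq:product}, then
\[
\tfrac c2\,\ds(X,Y)\leq\norm{\,|X|-|Y|\,}\leq\sqrt2\,\ds(X,Y).
\]
\end{lemma}

\begin{proof}
Let $m=\max\{\norm{X+Y},\norm{X-Y}\}$, which we may assume is positive. By the triangle inequality, $\norm X,\norm Y\leq m$. The matrices $|X|,|Y|$ have the same Gram matrices and norms as $X,Y$. Applying~\eqref{eq:polar} to them gives the lower bound:
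\[
c\,m\,\ds(X,Y)\leq\norm{X^TX-Y^TY}=\norm{B(|X|+|Y|,|X|-|Y|)}\leq2m\norm{\,|X|-|Y|\,}.
\]

The upper bound holds for all $X,Y$. If $S,T$ are symmetric, $Su=\lambda u$ and $Tv=\mu v$, then
\[
u^T(|S|-|T|)v=(|\lambda|-|\mu|)\,u^Tv,\qquad u^T(S-T)v=(\lambda-\mu)\,u^Tv.
\]
Summing squares over orthonormal eigenbases of $S$ and $T$ gives $\norm{\,|S|-|T|\,}\leq\norm{S-T}$. Take $S=\left(\begin{smallmatrix}0&X^T\\X&0\end{smallmatrix}\right)$, for which $|S|=\diag(|X|,|X^T|)$, and form $T$ from $\pm Y$ in the same way. We obtain $\norm{\,|X|-|Y|\,}\leq\sqrt2\norm{X\mp Y}$.
\end{proof}

\begin{lemma}\label{lem:affine}
Let $\A\subset V$ be a transverse affine space with direction space $\V$.
\begin{enumerate}
\item[(a)] We have $\rho(U,W)>0$ for all nonzero $U\in\A$ and nonzero $W\in\V$.
\item[(b)] The product bound holds on every compact subset of $\A$, and on all of $\A$ if $0\in\A$.
\end{enumerate}
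\end{lemma}

\begin{proof}
(a) The points $U+W$ and $U-W$ of $\A$ are neither equal nor opposite. Hence the difference of their Gram matrices, which is $4B(U,W)$, is nonzero.

(b) For $X\neq\pm Y$ in $\A$ we have $\rho(X+Y,X-Y)=\rho(U,W)$, where $U=\frac12(X+Y)$ lies in $\A$ and $W=(X-Y)/\norm{X-Y}$ lies in the unit sphere of $\V$. If $0\in\A$, rescale $U$ to lie in the unit sphere of $\A$. If $0\notin\A$ and $X,Y$ range over a compact set $S\subset\A$, then $U$ lies in the compact set $\frac12(S+S)\subset\A\setminus\{0\}$. Either way, $(U,W)$ stays in a compact set on which $\rho$ is continuous and, by (a), positive. Take $c$ to be its minimum there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\M$ is homogeneous. For each nonzero $X\in\M$, some $\A_i$ contains two points of the line $\R X$, and hence the whole line. Thus $\M$ is covered by those $\A_i$ that contain $0$. Any two points of $\M$ therefore lie together in one of finitely many \emph{linear} spaces $\A_i+\V_j\subset\hatM$. Lemma~\ref{lem:affine}(b) gives the product bound on each of them, and so on $\M$.

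Suppose that $\M$ is compact, and put $\M_i=\M\cap\A_i$. It suffices to prove~\eqref{eq:product} on each of the finitely many nonempty compact sets $\M_i\times\M_j$. If its left side has no zero there, then it has a positive minimum, while $\norm{X+Y}\norm{X-Y}$ is bounded, so a small $c$ works. Otherwise, transversality of $\M\subset\hatM$ gives $X_0\in\M_i$, $Y_0\in\M_j$ and $s\in\{\pm1\}$ with $X_0=sY_0$. Then
\[
s\A_j=X_0+\V_j\subset\A_i+\V_j,
\]
so $\M_i\cup s\M_j$ is a compact subset of the transverse affine space $\A_i+\V_j$. Lemma~\ref{lem:affine}(b) gives~\eqref{eq:product} on $\M_i\times s\M_j$, and hence on $\M_i\times\M_j$.

In both cases, Lemma~\ref{lem:root} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:manifold}}

A manifold need not contain its midpoints, so here we pass to a limit, as in~\cite{ABDE}. If the product bound fails on $\M$, there are $X_k\neq\pm Y_k$ in $\M$ with
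\begin{equation}\label{eq:violate}
\rho(X_k+Y_k,X_k-Y_k)\to0.
\end{equation}
In the homogeneous case, rescale each pair so that $\norm{X_k}+\norm{Y_k}=1$. In both cases, a subsequence of the pairs converges to some $(X,Y)\neq(0,0)$ in $\M\times\M$. By~\eqref{eq:polar} and~\eqref{eq:violate} we have $X^TX=Y^TY$, so $Y=\pm X\neq0$. If $Y=-X$, then $\M$ meets $-\M$ and hence equals it, and we replace $Y_k$ by $-Y_k$. We may thus assume that $Y=X$, and also that $(X_k-Y_k)/\norm{X_k-Y_k}$ converges to a unit vector $W$.

Near $X$, the manifold is the zero set of a smooth submersion $F$. Since
\[
0=F(X_k)-F(Y_k)=DF(X)(X_k-Y_k)+o(\norm{X_k-Y_k}),
\]
the vector $W$ is tangent to $\M$ at $X$. But~\eqref{eq:violate} gives $\rho(X,W)=0$, contradicting Lemma~\ref{lem:affine}(a) for the affine tangent space at $X$. So the product bound holds, and Lemma~\ref{lem:root} applies.\qed

\subsection{Proof of Theorem~\ref{thm:generic}}

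Let $\Theta$ be $\GL(V)$ or $\O(V)$, and let $\Sigma$ be the closure of
\[
\left\{\left(\frac{X+Y}{\norm{X+Y}},\frac{X-Y}{\norm{X-Y}}\right):X,Y\in\M,\ X\neq\pm Y\right\}.
\]
By Section~\ref{sec:sa}, this is a compact semi-algebraic set of dimension at most $2M$. For $(u,w)\in\Sigma$, put
\[
E_{u,w}=\{A\in\Theta:B(Au,Aw)=0\},
\]
and let $E$ be the union of these sets. If $A\in\Theta\setminus E$, then $\rho(Au,Aw)$ is positive and continuous on $\Sigma$, so it is at least some $c>0$. By the scale invariance of $\rho$, the product bound holds on $A\M$, and Lemma~\ref{lem:root} applies.

It remains to show that $\dim E<\dim\Theta$. The set $E$ is a projection of the semi-algebraic set $\{(u,w,A):(u,w)\in\Sigma,\ A\in E_{u,w}\}$, so~\eqref{eq:fiber} gives
\begin{equation}\label{eq:count}
\dim E\leq2M+\max_{(u,w)\in\Sigma}\dim E_{u,w}.
\end{equation}
Let $Z=\{(U,W)\in V^2:B(U,W)=0\}$. By~\eqref{eq:polar}, it is linearly isomorphic to $\{(X,Y):Y\in HX\}$. Hence $\dim Z\leq N+(N-K)=2N-K$.

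\emph{Linear maps.} If $w=\pm u$, then $B(Au,Aw)=\pm(Au)^T(Au)\neq0$, so $E_{u,w}$ is empty. Otherwise the unit vectors $u,w$ are independent, and $A\mapsto(Au,Aw)$ is a linear surjection from $\operatorname{End}(V)$ onto $V^2$. The preimage of $Z$ then has codimension at least $K$. By~\eqref{eq:count}, $\dim E\leq2M+N^2-K<N^2$.

\emph{Orthogonal maps.} Now $\tr B(Au,Aw)=\langle u,w\rangle$, so $E_{u,w}$ is empty unless $u,w$ are orthonormal. In that case $A\mapsto(Au,Aw)$ maps $E_{u,w}$ into the set $Z_1$ of pairs of unit vectors in $Z$. Rescaling the two vectors embeds $Z_1\times(0,\infty)^2$ in $Z$, so $\dim Z_1\leq2N-K-2$. The nonempty fibers of the map are cosets of $\O(N-2)$, of dimension $\dim\O(V)-(2N-3)$. Thus $\dim E_{u,w}\leq\dim\O(V)-K+1$, and~\eqref{eq:count} gives $\dim E<\dim\O(V)$ when $2M+1<K$.

\emph{Affine maps.} Write an element of $\Aff(V)$ as $X\mapsto A(X+b)$ with $(A,b)\in\GL(V)\times V$. The pairs for which the product bound fails on $A(\M+b)$ form a semi-algebraic set. By the linear case applied to $\M+b$, its fiber over each $b$ has dimension less than $N^2$. By~\eqref{eq:fiber}, its dimension is less than $N^2+N$.\qed

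\section{Single-particle cryo-electron microscopy}\label{sec:cryo}

Consider a molecule sampled on $R$ spherical shells and expanded in spherical harmonics of degrees $\ell=0,\ldots,L$. For uniformly distributed viewing directions, the second moment of the projection images yields the Gram matrices of the coefficient matrices $X_\ell\in\R^{(2\ell+1)\times R}$~\cite{BE24}. If $R\geq2L+1$, then $H$ acts freely on tuples of full rank, and so
\[
K=\sum_{\ell=0}^L(2\ell+1)(R-\ell)=R(L+1)^2-\frac{L(L+1)(4L+5)}{6}.
\]

\begin{corollary}[cryo-EM]
If $R\geq2L+1$, then the second moment is bi-Lipschitz on a generic linear or affine image of any semi-algebraic set of structures of dimension
\[
M<\frac{R(L+1)^2}{2}-\frac{L(L+1)(4L+5)}{12}.
\]
\end{corollary}

For $R=2L+1$ and large $L$, this allows sparse and ReLU priors of dimension about $N/3$, compared with about $N/6$ in~\cite{ABDE}.

\section{Outlook}\label{sec:outlook}

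\begin{itemize}
\item \textbf{Size of the constant.} Lemma~\ref{lem:root} gives $C_1=\frac12\inf\rho(X+Y,X-Y)$, with the infimum over $X\neq\pm Y$ in the prior. As in~\cite{ABDE}, we show only that the constant is positive. How large is it for a random prior?

\item \textbf{A necessary condition.} The product bound is strictly stronger than the bi-Lipschitz property. For $H=\O(1)^2$ and $\M=\{(1,t):0\leq t\leq1\}$, the map $X\mapsto|X|$ is an isometry, yet~\eqref{eq:product} fails for $(1,t)$ and $(1,0)$ as $t\to0$. Is there an equally simple condition that characterizes the stable priors?
\end{itemize}

\end{document}
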